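# The Worst-Case Complexity Exponent of the Regularized Newton Method with Corrections for Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the regularized Newton method with parameter $\lambda_k=\mu_k\|g_k\|^\delta$, $0<\delta<2$, a trust region ratio test, and any fixed number of corrections that reuse one factorization. The objective is convex, with given Lipschitz constants for its gradient and Hessian and a given bound on the initial optimality gap. The distance to the solution set is unrestricted. We prove that the worst-case number of iterations needed to reach $\|g_k\|\le\varepsilon$ is $\Theta(\varepsilon^{-E})$, where $E=\max\{2-\delta,(4+\delta)/3\}$. For the algorithm of Li, Qin and Wang this is $\Theta(\varepsilon^{-5/3})$. That order is attained by functions of three variables, depending on $\varepsilon$, on which the uncorrected method stops within two iterations. For $\delta\le1$ we also find the exact local order under a local error bound.

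**Keywords:** Regularized Newton Method, Correction Step, Convex Optimization, Worst-Case Complexity, Lower Bound

## 1. Introduction

This paper concerns the problem

$$\min_{x\in R^n} f(x),\tag{1.1}$$

for a convex $C^2$ function $f$ with gradient $g(x)$, Hessian $H(x)$ and nonempty solution set $X$. Norms are Euclidean unless stated otherwise, and $g_k=g(x_k)$, $H_k=H(x_k)$.

Since $H_k$ may be singular, the regularized Newton method [2] takes its step from

$$(H_k+\lambda_kI)d=-g_k,\qquad \lambda_k=\mu_k\|g_k\|^\delta.\tag{1.2}$$

Once the matrix has been factorized, further solves are cheap, and they have been used in two ways. Fan and Yuan [3] add the iterated Tikhonov correction $\lambda_k(H_k+\lambda_kI)^{-1}d$. Zhou and Chen [4] solve again with the gradient at the trial point. Li, Qin and Wang [1] combine the two corrections, take $\delta=1$, and control $\mu_k$ by a ratio test. They prove $\liminf\|g_k\|=0$ when $g$ and $H$ are Lipschitz continuous. In all of their experiments the corrected method needs fewer iterations than the uncorrected one.

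Two questions follow. What is the best rate that can be attached to this convergence theorem? And how much of it is due to the corrections?

The usual trust region argument gives $O(\varepsilon^{-2})$ iterations. Ueda and Yamashita [5] prove this bound for an uncorrected method, and their technical report states $O(\varepsilon^{-5/3})$ for convex $f$. To our knowledge, that estimate is derived for $\delta\le1/2$ and bounded iterates, and has no matching example. Cartis, Gould and Toint [6] prove a lower bound of order $\varepsilon^{-3/2}$ for a large class of second-order methods, and one of order $\varepsilon^{-2}$ for Newton's method, in the setting of nonconvex optimization. The fast convex rates in [7]–[9] have constants that depend on the size of a level set, which is not restricted in [1]. Hessian reuse is analysed in [10] for a regularization of square root type. None of these results determines the complexity of the algorithm in [1].

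We determine it under the hypotheses of [1], for every fixed pattern of corrections of the two kinds and every $0<\delta<2$. The worst-case exponent is

$$E(\delta)=\max\Big\{2-\delta,\ \frac{4+\delta}{3}\Big\}.\tag{1.3}$$

Thus the algorithm of [1] has exponent $5/3$, strictly between the familiar values $3/2$ and $2$. Corrections do not change the exponent, and for $\delta>1/2$ adding them can increase the leading constant without bound. What they improve is the local order under a local error bound. With $\delta=1/2$ and one more solve than in [1], the method has cubic local order and exponent $3/2$. Zhou et al. [11] earlier combined the exponent $3/2$ with quadratic convergence to nondegenerate minimizers, by a different regularization.

Our lower bounds concern this family of algorithms and are not oracle lower bounds. As in [6], the hard function depends on $\varepsilon$.

Section 2 states the algorithm and proves the global and local rates. Section 3 constructs the examples that attain the global rate. Section 4 contains some closing comments.

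## 2. The Algorithm and Its Rates of Convergence

A *pattern* is a list $J=(j_0,\dots,j_q)$ of positive integers. An iteration has $q+1$ stages. Stage $i$ uses one gradient and $j_i$ linear solves. Put

$$c=\sum_{i=0}^qj_i,\qquad \theta=\sum_{i=0}^q\max\{1,j_i/j_0\}.$$

**Algorithm 2.1**

**Step 1.** Choose $x_0$, a pattern $J$, $\varepsilon\ge0$, $0<\delta<2$, $\mu_0>m>0$ and $0<p_0\le p_1\le p_2<1$. Put $k=0$.

**Step 2.** Stop if $\|g_k\|\le\varepsilon$.

**Step 3.** Put $\lambda_k=\mu_k\|g_k\|^\delta$, $B=H_k+\lambda_kI$ and $y_0=x_k$. For $i=0,\dots,q$, solve

$$Bd_{i,1}=-g(y_i),\qquad Bd_{i,l}=\lambda_kd_{i,l-1}\quad(2\le l\le j_i),$$

and put $s_i=\sum_ld_{i,l}$ and $y_{i+1}=y_i+s_i$.

**Step 4.** Compute $r_k=Ared_k/Pred_k$, where

$$Ared_k=f(x_k)-f(y_{q+1}),\qquad Pred_k=\sum_{i=0}^qP_i,\qquad P_i=-g(y_i)^Ts_i-\tfrac12s_i^TH_ks_i.$$

If $r_k\ge p_0$, the iteration is *successful* and $x_{k+1}=y_{q+1}$. Otherwise $x_{k+1}=x_k$.

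**Step 5.** Put

$$\mu_{k+1}=\begin{cases}4\mu_k,&r_k<p_1,\\ \mu_k,&p_1\le r_k\le p_2,\\ \max\{\mu_k/4,m\},&r_k>p_2.\end{cases}$$

Increase $k$ by one and return to Step 2.

The algorithm of [1] is the case $J=(2,1)$, $\delta=1$. The patterns $(2)$ and $(1,1)$ give the trial steps of [3] and [4]. The pattern $(1)$ is the uncorrected method.

**Assumption 2.1.** The function $f$ is convex and $X\neq\emptyset$. The maps $g$ and $H$ are Lipschitz continuous on $R^n$ with constants $L_1$ and $L_2$, and $f(x_0)-\min f\le\Delta$.

The positive numbers $L_1,L_2,\Delta$ are fixed throughout. We write $N(\varepsilon)$ for the largest number of iterations of Algorithm 2.1 over all $n$ and all pairs $(f,x_0)$ satisfying Assumption 2.1. This assumption is in force for the rest of the section.

Within one iteration we drop the index $k$ and write

$$P=Pred,\qquad \ell=\sum_i\|s_i\|,\qquad U=\lambda B^{-1},\qquad M_i=\lambda^{-1}(U+\dots+U^{j_i}).$$

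Note that $0\prec U\preceq I$, so $\|M_i\|\le j_i/\lambda$.

**Lemma 2.1.** *Every iteration satisfies*

$$s_i=-M_ig(y_i),\qquad g(y_i)+Hs_i=U^{j_i}g(y_i)=-\lambda d_{i,j_i},\tag{2.1}$$

$$\tfrac12g(y_i)^TM_ig(y_i)\le P_i\le g(y_i)^TM_ig(y_i),\qquad P_i\ge\lambda\sum_l\|d_{i,l}\|^2,\tag{2.2}$$

$$\lambda\ell^2\le cP,\qquad |Ared-P|\le\tfrac12L_2\ell^3.\tag{2.3}$$

**Proof.** We have $d_{i,l}=-\lambda^{-1}U^lg(y_i)$ and $\lambda^{-1}HU=I-U$. Hence $HM_i=I-U^{j_i}$, which gives (2.1). It follows that

$$P_i=\tfrac12g(y_i)^TM_i(I+U^{j_i})g(y_i)=\frac1{2\lambda}\sum_{l=1}^{2j_i}g(y_i)^TU^lg(y_i).$$

Since $U^{2l-1}\succeq U^{2l}$, this proves (2.2). The first inequality in (2.3) follows by Cauchy–Schwarz.

The polygon $y_0,\dots,y_{q+1}$ stays within distance $\ell$ of $x$. Taylor's formula therefore gives $|f(y_i)-f(y_{i+1})-P_i|\le\frac12L_2\ell\|s_i\|^2$. Summing over $i$ proves the second inequality. ♢

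**Lemma 2.2.** *Let $K=3c^2L_2/(1-p_2)$. If $\lambda^2\ge K\|g\|$, then $r>p_2$.*

**Proof.** We show by induction that $\|g(y_i)\|\le2\|g\|$. Suppose that this holds for the indices $0,\dots,i$. Then the polygon $y_0,\dots,y_{i+1}$ has length at most $\ell_*=2c\|g\|/\lambda$. By (2.1),

$$g(y_{l+1})=U^{j_l}g(y_l)+\int_0^1\big(H(y_l+\tau s_l)-H\big)s_l\,d\tau.\tag{2.4}$$

Thus $\|g(y_{l+1})\|\le(1+L_2\ell_*j_l/\lambda)\|g(y_l)\|$ for $l\le i$, and

$$\|g(y_{i+1})\|\le\exp(2c^2L_2\|g\|/\lambda^2)\|g\|\le\exp(2/3)\|g\|<2\|g\|.$$

This completes the induction and shows that $\ell\le\ell_*$. By (2.3), $|r-1|\le cL_2\ell_*/(2\lambda)\le(1-p_2)/3$. ♢

The next lemma is the source of the exponent $5/3$. It applies Glaeser's inequality for nonnegative functions [12] to the linearization error of $f$, regarded as a function of the base point. A related use of convexity to control third derivatives appears in [13].

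**Lemma 2.3.** *For all $x,d\in R^n$,*

$$\|g(x+d)-g(x)-H(x)d\|^2\le4L_2\|d\|\,\big(f(x+d)-f(x)-g(x)^Td\big).$$

**Proof.** Fix $d\ne0$ and let $S(x)=f(x+d)-f(x)-g(x)^Td$. Convexity gives $S\ge0$ on $R^n$. The gradient

$$\nabla S(x)=g(x+d)-g(x)-H(x)d=\int_0^1\big(H(x+\tau d)-H(x)\big)d\;d\tau$$

is Lipschitz continuous with constant $L=2L_2\|d\|$. Hence

$$0\le S\big(x-\nabla S(x)/L\big)\le S(x)-\|\nabla S(x)\|^2/(2L).\qquad ♢$$

**Lemma 2.4.** *Every successful iteration satisfies*

$$\|g(y_{q+1})\|\le\sqrt{\lambda P}+8\,(c\theta L_2^2/\lambda)^{1/4}P^{3/4}.$$

**Proof.** Let $\theta_i=\max\{1,j_i/j_0\}$. The powers of $U$ are nonincreasing, so $M_i\preceq\theta_iM_0$. By Cauchy–Schwarz and (2.2),

$$\sum_i|g^Ts_i|=\sum_i|g^TM_ig(y_i)|\le2\sum_i\sqrt{\theta_iP_0P_i}\le2\sqrt\theta\,P.$$

Success gives $f(y_{q+1})\le f(x)$. Convexity and (2.2) then give

$$f(y_q)\le f(y_{q+1})-g(y_q)^Ts_q\le f(x)+2P.$$

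So both $y=y_q$ and $y=y_{q+1}$ satisfy

$$f(y)-f(x)-g^T(y-x)\le4\sqrt\theta\,P,\qquad \|y-x\|\le\sqrt{cP/\lambda}.$$

Put $R(y)=g(y)-g-H(y-x)$. At these two points Lemma 2.3 gives $\|R(y)\|\le4(c\theta L_2^2/\lambda)^{1/4}P^{3/4}$. Finally, by (2.1),

$$g(y_{q+1})=-\lambda d_{q,j_q}+R(y_{q+1})-R(y_q),$$

and $\lambda\|d_{q,j_q}\|\le\sqrt{\lambda P}$ by (2.2). ♢

**Theorem 2.1.** *Let Assumption 2.1 hold, and let $0<\varepsilon<G:=\sqrt{2L_1\Delta}$. Put*

$$\bar\mu=\max\{\mu_0,\ 4\sqrt K\varepsilon^{1/2-\delta},\ 4\sqrt KG^{1/2-\delta}\},$$

$$\frac1{P_*}=\max\Big\{4\bar\mu\,\varepsilon^{\delta-2},\ 41\Big(\frac{c\theta L_2^2}{m}\Big)^{1/3}\varepsilon^{-(4+\delta)/3}\Big\}.$$

*Then*

$$N(\varepsilon)\le\frac{4\Delta}{p_0P_*}+2\delta\ln\frac G\varepsilon+\log_4\frac{\bar\mu}{\mu_0}+1.$$

*In particular, $N(\varepsilon)=O(\varepsilon^{-E(\delta)})$ for each fixed pattern.*

**Proof.** Suppose that $\|g_k\|>\varepsilon$ for $0\le k\le N$. Since $f(x_k)\le f(x_0)$ and $g$ is $L_1$-Lipschitz, $\|g_k\|\le G$. By Lemma 2.2, $\mu_k$ can increase only if $\mu_k<\sqrt K\|g_k\|^{1/2-\delta}$. Hence $m\le\mu_k\le\bar\mu$ for $k\le N$.

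Put $\nu_k=\ln(\|g_k\|/\varepsilon)>0$, and let $k<N$ be successful. One of the two terms in Lemma 2.4 is at least $\|g_{k+1}\|/2$.

*Case (1): the first term is.* Then

$$Pred_k\ge\frac{\|g_{k+1}\|^2}{4\lambda_k}\ge P_*\exp(2\nu_{k+1}-\delta\nu_k)\ge P_*\exp\big(\delta(\nu_{k+1}-\nu_k)\big).$$

*Case (2): the second term is.* Since $\lambda_k\ge m\varepsilon^\delta$ and $16^{4/3}<41$,

$$Pred_k\ge\Big(\frac{\lambda_k}{c\theta L_2^2}\Big)^{1/3}\Big(\frac{\|g_{k+1}\|}{16}\Big)^{4/3}\ge P_*(1+\nu_{k+1}).$$

Because $\delta<2$, both cases imply

$$Pred_k\ge\tfrac12P_*\big(1+\delta(\nu_{k+1}-\nu_k)\big).$$

Let $N_s$ be the number of successful $k<N$. The other iterations leave $\nu_k$ unchanged, so the sum telescopes:

$$\Delta\ge\tfrac12p_0P_*(N_s-\delta\nu_0).$$

An unsuccessful iteration multiplies $\mu_k$ by $4$, and a successful one divides it by at most $4$. Therefore $N\le2N_s+\log_4(\bar\mu/\mu_0)$, which proves the bound.

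For the last statement, $\bar\mu$ stays bounded as $\varepsilon\to0$ if $\delta\le1/2$. If $\delta\ge1/2$, then $\bar\mu\varepsilon^{\delta-2}=O(\varepsilon^{-3/2})$ and $3/2\le E(\delta)$. ♢

We turn to the local order. The following theorem extends the quadratic and cubic rates of [2]–[4] to all patterns.

**Theorem 2.2.** *Let Assumption 2.1 hold, $0<\delta\le1$ and $\varepsilon=0$. Suppose that the iterates form an infinite sequence converging to $x^*\in X$, and that $\|g(x)\|\ge\sigma_*\operatorname{dist}(x,X)$ near $x^*$ for some $\sigma_*>0$. Then*

$$\|g_{k+1}\|=O(\|g_k\|^{\rho}),\qquad \rho=1+\sum_{i=0}^q\min\{1,j_i\delta\}.$$

*No larger $\rho$ is valid in general, even for $n=1$.*

**Proof.** Let $k$ be large. Let $\bar y_i$ be the projection of $y_i$ onto $X$, and put $e_i=\|y_i-\bar y_i\|$. Then $e_0\asymp\|g_k\|$, and $e_0=O(\lambda)$ because $\delta\le1$.

If $\|y_i-x_k\|=O(e_0)$, then $e_i=O(e_0)$ and

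$$g(y_i)=H(y_i-\bar y_i)+\zeta_i,\qquad\|\zeta_i\|=O(e_0e_i).\tag{2.5}$$

Hence $s_i=-(I-U^{j_i})(y_i-\bar y_i)-M_i\zeta_i=O(e_i)$. By induction these estimates hold at every stage, and $\ell=O(e_0)$.

We have both $P\ge\lambda\ell^2/c$ and $P\ge\|g_k\|^2/(2(L_1+\lambda))$. The first inequality for $\lambda\ge1$ and the second for $\lambda<1$ give $\ell^2=O(P)$. So $r_k\to1$ by (2.3). Eventually all iterations are successful, $\mu_k=m$, and $\lambda\asymp e_0^\delta$.

Next let $\bar x\in X$ be close to $x^*$. Since $X$ is convex and $g$ vanishes on it, $H(\bar x)$ annihilates $X-\bar x$. A unit eigenvector $v$ with positive eigenvalue is therefore orthogonal to $X-\bar x$, so $\operatorname{dist}(\bar x+\tau v,X)=|\tau|$. Letting $\tau\to0$ in the error bound shows that this eigenvalue is at least $\sigma_*$.

Taking $\bar x=\bar y_0$, we see that every eigenvalue of $H_k$ is at most $L_2e_0$ or at least $\sigma_*/2$. Thus $\|U^{j_i}H\|=O(e_0+\lambda^{j_i})$. By (2.4) and (2.5),

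$$\sigma_*e_{i+1}\le\|g(y_{i+1})\|=O\big((e_0+\lambda^{j_i})e_i\big)=O\big(e_0^{\min\{1,j_i\delta\}}e_i\big).$$

Combining these estimates for $i=0,\dots,q$ proves the rate.

For sharpness, take a convex function of one variable that satisfies Assumption 2.1 and has $g(x)=x+x^2$ near $0$. Start from a small $x_0>0$. If $0<y_i\le x_k$, then

$$\frac{y_{i+1}}{y_i}=\frac{2x_k-y_i+U^{j_i}(1+y_i)}{1+2x_k}\in(0,1).$$

The iterates are therefore positive and nonincreasing, and they tend to $0$ by Theorem 2.1. For large $k$ the quotient is of exact order $x_k+x_k^{j_i\delta}$. Hence $x_{k+1}\asymp x_k^\rho$. ♢

## 3. Worst-Case Examples

The examples have three variables $x=(t,z,w)$. In the nearly flat direction $z$, the method jumps back and forth. Each jump creates a gradient of order $\varepsilon$ in the stiff direction $w$, which prevents termination. A slight slope in $t$ supplies enough decrease to pass the ratio test.

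The device of combining a cycle with a descending coordinate is familiar from Mascarenhas [14]. The difficulty here is to couple $z$ and $w$ as strongly as Lemma 2.3 permits while keeping $f$ convex on all of $R^3$. All asymptotic notation in this section refers to $\varepsilon\to0$.

For $\gamma>0$, put $T=\Delta/(2\gamma)$. Let $\varphi_\gamma$ be a smooth convex function with $\varphi_\gamma'=-\gamma$ on $(-\infty,T]$ and $\varphi_\gamma'=0$ on $[T+1,\infty)$, whose second and third derivatives are $O(\gamma)$. Then $\varphi_\gamma(0)-\min\varphi_\gamma\le\Delta/2+\gamma$.

Fix three $C^3$ functions of one variable:

- $\alpha(u)=(u+\frac12)^4$ on $[-2,-\frac12]$, and $\alpha=0$ outside $[-3,-\frac12]$.
- $\beta=1$ to the left of $I_0=[-\frac34,-\frac58]$, and $\beta=0$ to its right.
- $W$ is convex and vanishes on $[-\frac32,\infty)$. Its second derivative has compact support, and $W''\ge1+\max|\alpha''|$ on $[-3,-2]$.

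The function $A=W''+\alpha''$ is nonnegative. It satisfies $A\ge3/16$ on $I_0$, and $(\alpha')^2\le CA$ everywhere. Here and below, $C$ denotes an absolute constant.

Let $1/2<\delta<2$, and let $\kappa$ be a fixed positive multiple of $\varepsilon^\delta$. With absolute constants $c_1,c_2>0$ to be chosen, put

$$h=L_1/2,\qquad\sigma=c_1L_2,\qquad D=\Big(\frac{9\varepsilon^2}{c_2\sigma\kappa}\Big)^{1/3}.$$

Then $D\asymp\varepsilon^{(2-\delta)/3}\to0$, and

$$\kappa D^2\asymp\varepsilon^{(4+\delta)/3},\quad \kappa D^3\asymp\varepsilon^2,\quad\kappa=o(D),\quad\varepsilon=o(D^2),\quad\kappa D=o(\varepsilon).\tag{3.1}$$

Writing $u=z/D$ and $v=w/D$, define

$$\Psi(z,w)=\frac h2w^2+\eta w+\kappa D^2b(u)+\sigma D^3\big[W(u)+\alpha(u)\sin^2v\big]+aD\beta(u)\sin v,$$

$$f(t,z,w)=\varphi_\gamma(t)+\Psi(z,w),\qquad x_0=(0,-D,0).\tag{3.2}$$

**Lemma 3.1.** *The constants $c_1,c_2$ can be chosen so that the following holds. Let $b$ be a fixed smooth, convex and coercive function with bounded second and third derivatives and with $b''\ge1$ on $I_0$. Let $|a|\le3\varepsilon$, $|\eta|\le\varepsilon$ and $0<\gamma\le2\varepsilon$. Then (3.2) satisfies Assumption 2.1 for all small $\varepsilon$.*

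**Proof.** The term containing $\sigma$ has third derivatives bounded by $C\sigma$. All other third derivatives are $O(\gamma+\kappa/D+\varepsilon/D^2)=o(1)$. So $H$ is $L_2$-Lipschitz if $c_1$ is small. Also $H=\operatorname{diag}(0,0,h)+o(1)$ uniformly on $R^3$. Hence $g$ is $L_1$-Lipschitz and $\Psi_{ww}\ge h/2$.

For convexity, put

$$Z=\sigma DA(u)\sin^2v+\kappa\,\mathbf 1_{I_0}(u).$$

Since $W''\ge W''\sin^2v$,

$$\Psi_{zz}\ge Z-|a|D^{-1}|\beta''(u)\sin v|.$$

The last term vanishes outside $I_0$. On $I_0$, the bound $a^2\le c_2\sigma\kappa D^3$ gives

$$|a|D^{-1}|\sin v|\le\sqrt{c_2}\,\sqrt{\kappa\cdot\sigma D\sin^2v}\le C\sqrt{c_2}\,Z.$$

Thus $\Psi_{zz}\ge Z/2$ everywhere if $c_2$ is small. Moreover,

$$\Psi_{zw}=\big(2\sigma D\alpha'(u)\sin v+aD^{-1}\beta'(u)\big)\cos v,\qquad\text{so}\qquad \Psi_{zw}^2\le C\sigma DZ.$$

Therefore $\det\nabla^2\Psi\ge(h/4-C\sigma D)Z\ge0$ for small $\varepsilon$, and $f$ is convex.

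Finally, $W\ge0$, so $\Psi\ge\frac h2w^2+\eta w+\kappa D^2b(u)-o(1)$ uniformly. Hence $\Psi$ attains its minimum, and $\Psi(-D,0)-\min\Psi=o(1)$. It follows that $X\neq\emptyset$ and $f(x_0)-\min f\le\Delta/2+o(1)\le\Delta$. ♢

The variable $t$ is decoupled from $(z,w)$. As long as $t\le T$, each linear solve increases $t$ by $\gamma/\lambda_k$ and contributes $\gamma^2/\lambda_k$ to both $Ared_k$ and $Pred_k$.

Our first example works for all patterns at once.

**Theorem 3.1.** *Fix $0<\delta<2$ and the parameters $\mu_0,m,p_0,p_1,p_2$. There is $C_1>0$ such that, for every small $\varepsilon$, some pair $(f,x_0)$ on $R^3$ satisfying Assumption 2.1 has the following property. For any choice of patterns, even one that changes between iterations, Algorithm 2.1 performs at least $C_1\varepsilon^{-E(\delta)}$ linear solves before it generates an iterate or intermediate point with gradient norm at most $\varepsilon$.*

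**Proof.** *Case (1): $\delta\le1/2$.* Take $f=\varphi_\gamma(t)$ with $\gamma=2\varepsilon$, and start at $t=0$. While $t\le T$, the gradient norm is $2\varepsilon$ and each solve increases $t$ by at most $\gamma^{1-\delta}/m$. Passing $T$ takes at least $\frac12m\Delta\gamma^{\delta-2}$ solves.

*Case (2): $\delta>1/2$.* In (3.2) take

$$\kappa=40\mu_0(3\varepsilon)^\delta,\qquad a=2\varepsilon,\qquad\eta=0,\qquad\gamma=\kappa D/\sqrt{1-p_2}.$$

Choose a smooth convex $b$ with $b'(u)=u-1$ for $u\le-\frac12$ and $b'(u)=u+1$ for $u\ge\frac12$. Lemma 3.1 applies.

Use the coordinates $\xi=(z/D,\,hw/a)$. Let $Q^-$ and $Q^+$ be the squares of radius $1/8$, in the maximum norm, about

$$\xi^-=(-1,0),\qquad\xi^+=(1,-1).$$

Up to additive constants,

$$\Psi=\tfrac\kappa2(z+D)^2+\tfrac h2w^2\ \text{ on }Q^+,\qquad \Psi=\tfrac\kappa2(z-D)^2+\tfrac h2(w+a/h)^2+V\ \text{ on }Q^-,$$

where $V=\sigma D^3\alpha(u)\sin^2v+aD(\sin v-v)$. Each of the two quadratics is minimized at the center of the other square.

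On $Q^-$ we have $v=O(\varepsilon/D)$, and so

$$V_z=O(\varepsilon^2),\quad V_w=o(\varepsilon),\quad V_{zz}=O(\varepsilon^2/D),\quad V_{zw}=O(\varepsilon),\quad V_{ww}=o(1).$$

Let $\Lambda=\operatorname{diag}(D,a/h)$ and $\Gamma=\operatorname{diag}(\kappa,h)$. Since $\varepsilon^2/(\kappa D)=O(D^2)$, uniformly on $Q^\pm$ we have

$$\Lambda^{-1}\Gamma^{-1}\nabla\Psi=\xi-\xi^\mp+o(1),\qquad\Lambda^{-1}\Gamma^{-1}\nabla^2\Psi\,\Lambda=I+o(1).\tag{3.3}$$

In particular, $|\Psi_w|/a$ lies between $7/8-o(1)$ and $9/8+o(1)$, while $\Psi_z$ and $\gamma$ are $o(\varepsilon)$. Hence

$$\varepsilon<\|g\|\le3\varepsilon\qquad\text{whenever }t\le T\text{ and }\xi\in Q^-\cup Q^+.\tag{3.4}$$

We claim that, as long as $t\le T$, all generated points lie in these squares and $\mu_k\le\mu_0$. This holds at $x_0$. Suppose that it holds at $x_k$. Then $\lambda_k\le\kappa/40$ by (3.4).

Restrict $H$ and $U$ to the $(z,w)$ block. By (3.3), the matrix

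$$\hat U=\Lambda^{-1}U\Lambda=\big(\Lambda^{-1}\Gamma^{-1}H\Lambda+\lambda_k\Gamma^{-1}\big)^{-1}\lambda_k\Gamma^{-1}$$

satisfies $\|\hat U\|_\infty\le1/30$ for small $\varepsilon$. On this block $M_i=(I-U^{j_i})H^{-1}$. A stage that starts at $\xi\in Q^\pm$ therefore ends at

$$\xi^\mp+\hat U^{j_i}(\xi-\xi^\mp)+o(1),$$

with an error uniform in $j_i$. The distance of this point from $\xi^\mp$ is at most $\frac1{30}\cdot\frac{17}8+o(1)<\frac18$. So the points alternate between the squares.

It remains to check the ratio. If two points of $Q^-\cup Q^+$ differ by $s$ in the variables $(z,w)$, then at either point

$$|\nabla\Psi^Ts|\le\big(\tfrac{17}8\cdot\tfrac94+o(1)\big)\kappa D^2+O(\varepsilon^2)\le5\kappa D^2.$$

By convexity, the values of $\Psi$ at the two points also differ by at most $5\kappa D^2$. Consequently

$$Pred_k-Ared_k\le5(q+2)\kappa D^2\le10c\kappa D^2,\qquad Pred_k\ge\frac{c\gamma^2}{\lambda_k}\ge\frac{40c\kappa D^2}{1-p_2}.$$

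Thus $r_k>p_2$. The step is accepted and $\mu_{k+1}\le\mu_k$, which proves the claim.

By (3.4), no small gradient occurs before $t$ exceeds $T$. Each solve increases $t$ by at most $\gamma/(m\varepsilon^\delta)$. The number of solves required is therefore at least

$$\frac{m\Delta\varepsilon^\delta}{2\gamma^2}\asymp\frac1{\kappa D^2}\asymp\varepsilon^{-(4+\delta)/3}.\qquad ♢$$

Theorems 2.1 and 3.1 give the main result.

**Corollary 3.1.** *For every fixed pattern and every $0<\delta<2$, $N(\varepsilon)=\Theta(\varepsilon^{-E(\delta)})$. For the algorithm of [1], $N(\varepsilon)=\Theta(\varepsilon^{-5/3})$.*

Theorem 3.1 leaves open whether $c$ solves per iteration could divide the number of factorizations by $c$. The second example excludes this for $\delta>1/2$ and $q\ge1$. In it, the last correction exactly cancels the earlier motion in $(z,w)$.

**Theorem 3.2.** *Let $1/2<\delta<2$. Fix a pattern with $q\ge1$, and put $j=\min\{j_0,j_q\}$. For all $\varepsilon$ below a threshold that may depend on the pattern, there is a pair $(f,x_0)$ on $R^3$ satisfying Assumption 2.1 on which Algorithm 2.1 needs at least*

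$$C_2\,\Delta\,\Big(\frac{jL_2^2}{\mu_0}\Big)^{1/3}\varepsilon^{-(4+\delta)/3}$$

*iterations. Here $C_2>0$ depends only on $p_1$ and $p_2$.*

*For $J=(2,1)$, the pair can be chosen so that the uncorrected method, with the same parameters and starting point, stops within two iterations.*

**Proof.** Put $\lambda=\mu_0(2\varepsilon)^\delta$ and $\kappa=\lambda/j$. We choose $b,a,\eta,\gamma$ in (3.2) so that $\|g_0\|=2\varepsilon$ and each iteration returns to $(z,w)=(-D,0)$ with $\mu_k=\mu_0$.

We begin with $b$. Let $\tau_i=1-(1+1/j)^{-j_i}\in(0,1)$, and note that $\tau_0,\tau_q\ge1/2$. Define

$$u_0=-1,\qquad u_1=0,\qquad u_{i+1}=u_i+\frac{\tau_i}{4q}\quad(1\le i<q),$$

so that $0\le u_q\le1/4$. Prescribe

$$b'(u)=u+1-\frac1{\tau_0}\ \ (u\le-\tfrac12),\qquad b'(u_i)=-\frac1{4q}\ \ (1\le i<q),\qquad b'(u_q)=\frac{1+u_q}{\tau_q}.$$

These data are nondecreasing, because $b'(-\frac12)<-\frac12$. Extend them to a smooth nondecreasing $b'$ that is affine for large $u$. Then $b$ is independent of $\varepsilon$ and meets the conditions of Lemma 3.1.

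At $(z,w)=(-D,0)$,

$$\nabla\Psi=\big(\kappa Db'(-1),\ \eta+a\big),\qquad\nabla^2\Psi=\operatorname{diag}(\kappa,\ h+\sigma D/8).$$

For $u\ge-\frac12$,

$$\Psi=\tfrac h2w^2+\eta w+\kappa D^2b(u).\tag{3.5}$$

With the parameter $\lambda$, the $z$ entry of $M_i$ is $\tau_i/\kappa$. Stage $i$ therefore maps $u_i$ to $u_i-\tau_ib'(u_i)$. So $u$ runs through $u_0,u_1,\dots,u_q$ and returns to $-1$.

Next we close the cycle in $w$. The $w$ entry of $M_i$ is a number $\chi_i=(1+o(1))/h$ that does not depend on $a,\eta,\gamma$. Put $\Pi=\prod_{i=1}^q(1-h\chi_i)=o(1)$. For $0\le\omega\le2\varepsilon$, set

$$\eta=-\frac{\Pi h\chi_0}{1-\Pi}\,\omega,\qquad a=\omega-\eta.$$

Then $|\eta|\le\varepsilon$ and $|a|\le3\varepsilon$ for small $\varepsilon$. After stage $0$ we have $hw+\eta=\eta-h\chi_0\omega$. By (3.5), each stage $i\ge1$ multiplies $hw+\eta$ by $1-h\chi_i$. The final value is $\Pi(\eta-h\chi_0\omega)=\eta$, so $w$ returns to $0$.

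Let $P_\Psi(\omega)$ be the contribution of $(z,w)$ to $Pred$. It is positive and continuous in $\omega$. By (2.2) and (3.1),

$$P_\Psi(\omega)\le\kappa D^2\sum_i\tau_ib'(u_i)^2+O(\varepsilon^2)\le\big(2+\tfrac1{16}+\tfrac{25}8+o(1)\big)\kappa D^2\le6\kappa D^2.$$

Put $\bar p=(p_1+p_2)/2$, and choose $\gamma,\omega>0$ with

$$\gamma^2+\omega^2=4\varepsilon^2-\big(\kappa Db'(-1)\big)^2,\qquad\frac{c\gamma^2}\lambda=\frac{\bar p}{1-\bar p}P_\Psi(\omega).\tag{3.6}$$

Such a pair exists by continuity along the quarter circle defined by the first equation. At $\gamma=0$, the left side of the second equation is smaller than the right side. At $\omega=0$ it is larger, since $\kappa D^2=o(\varepsilon^2/\lambda)$. Moreover, (3.6) gives $\gamma=O(\kappa D)=o(\varepsilon)$. Lemma 3.1 now applies.

The first equation in (3.6) gives $\|g_0\|=2\varepsilon$, and hence $\lambda_0=\lambda$. Since $(z,w)$ returns to its initial value, $Ared_0=c\gamma^2/\lambda$, and the second equation gives $r_0=\bar p$. The step is accepted and $\mu_1=\mu_0$.

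The same iteration repeats until $t$ exceeds $T$. Reaching $T$ lowers $f$ by $\Delta/2$, while each repetition lowers it by at most $6\kappa D^2/(1-\bar p)$. So at least $(1-\bar p)\Delta/(12\kappa D^2)$ iterations are needed. The first assertion follows from

$$\kappa D^2=\kappa^{1/3}\Big(\frac{9\varepsilon^2}{c_2\sigma}\Big)^{2/3}\le C\Big(\frac{\mu_0}{jL_2^2}\Big)^{1/3}\varepsilon^{(4+\delta)/3}.$$

Now let $J=(2,1)$. Then $\kappa=\lambda$, and the prescribed data are $b'(u)=u-\frac13$ for $u\le-\frac12$ and $b'(0)=2$. Put $\varsigma=(1-p_2)/6$. We may require in addition that

$$b'(u)=u-\tfrac13\quad(u\le-\tfrac13-\varsigma),\qquad b'(-\tfrac13)=0.$$

The first uncorrected step moves $u$ to $-1+\frac12\cdot\frac43=-\frac13$. Its predicted reduction in $z$ is $\frac23\kappa D^2$, and the actual reduction in $z$ differs from this by at most $\varsigma\kappa D^2$. The variable $w$ contributes $O(\varepsilon^2)$ to both reductions. Hence $|r_0-1|\le\frac32\varsigma+o(1)<1-p_2$, and the step is accepted.

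At $x_1$, formula (3.5) gives $\Psi_z=0$ and $\Psi_w=O(\varepsilon)$. If the method has not stopped, then $\lambda_1\asymp\varepsilon^\delta$. The second step leaves $z$ unchanged and keeps $t=O(D)<T$. The function is exactly quadratic along this step, so $r_1=1$. The step multiplies $\Psi_w$ by $\lambda_1/(h+\lambda_1)=o(1)$. Since $\gamma=o(\varepsilon)$, we get $\|g_2\|=o(\varepsilon)$, and the method stops. ♢

For $q\ge2$, this example has small gradients at some intermediate points, which Step 2 does not inspect. A variant that inspects them is still subject to Theorem 3.1.

For $J=(j,\dots,j)$ we have $c\theta=j(q+1)^2$. Theorems 2.1 and 3.2 then also agree in their dependence on $j$.

**Corollary 3.2.** *Let $1/2<\delta<2$ and $J=(j,\dots,j)$ with $q\ge1$. The lower and upper limits of $\varepsilon^{(4+\delta)/3}N(\varepsilon)$ as $\varepsilon\to0$ lie between two positive multiples of $\Delta(jL_2^2)^{1/3}$. The multiples depend only on $q,\mu_0,m,p_0,p_1,p_2$.*

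For these patterns, repeating the Tikhonov correction thus increases the worst-case number of factorizations. Table 1 lists some cases of Theorem 2.2 and Corollary 3.1.

**Table 1.** Exact local order under a local error bound, and exact worst-case exponent.

| Method | $J$ | $\delta$ | Solves per iteration | Local order | Exponent |
|---|---|---|---|---|---|
| Uncorrected | $(1)$ | $1$ | 1 | $2$ | $5/3$ |
| Uncorrected | $(1)$ | $1/2$ | 1 | $3/2$ | $3/2$ |
| Algorithm of [1] | $(2,1)$ | $1$ | 3 | $3$ | $5/3$ |
| Same corrections | $(2,1)$ | $1/2$ | 3 | $5/2$ | $3/2$ |
| One more solve | $(2,2)$ | $1/2$ | 4 | $3$ | $3/2$ |

## 4. Concluding Remarks

Under Assumption 2.1, the convergence theorem of [1] can be strengthened to an $O(\varepsilon^{-5/3})$ iteration bound, and no smaller exponent holds uniformly on that class. At $\delta=1$, no fixed pattern of corrections changes this.

Corrections do allow a better choice of $\delta$. For $0<\delta\le1$, the uncorrected method is guaranteed quadratic order only at $\delta=1$, and the pattern $(2,1)$ is guaranteed cubic order only at $\delta=1$. The pattern $(2,2)$ is already cubic at $\delta=1/2$, the unique minimizer of $E(\delta)$.

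The minimizers in our examples are far from the starting point, at distance of order $\varepsilon^{-4/3}$ when $\delta=1$. The results therefore do not give the exponent for level sets of bounded diameter, or the asymptotic rate on one fixed function without an error bound. We have also not determined how the leading constant depends on $q$.
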